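# Sharp Convergence Radii of Decentralized Fictitious Play Around a Nash Equilibrium in Near-Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the long-run distance between decentralized fictitious play (DFP) and the Nash equilibria of a game within distance δ of a potential game. We assume that the equilibria are finite in number and that the agents' estimation errors vanish. Let q(α) be the largest distance from an α-equilibrium to the equilibrium set. Our bounds are governed by the largest r with r ≤ q(Aδr), and all constants, including A, depend only on the numbers of agents and actions. The time-averaged distance is O(r), and so is the limiting distance if the equilibria are quasi-strict with a fixed margin. For games with q(α) ≤ κα^θ and fixed κ and θ < 1, this improves the known exponent of δ from θ²/(1+θ) to θ/(1−θ). Examples show that this exponent is optimal for θ = 1/3, 1/5, …. Without quasi-strictness, we bound the limiting distance with exponent θ/(1−θ²).**

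## I. Introduction

A potential game is one in which a single function records what any agent gains by changing its own action [1]. Fictitious play (FP), in which agents best respond to the empirical frequencies of past play, approaches the set of Nash equilibria (NE) of such games [2]. Modeling errors can destroy the potential, and networked agents may only be able to estimate the frequencies. Near-potential games and decentralized fictitious play (DFP) model these two imperfections.

Candogan, Ozdaglar and Parrilo [3] studied FP in games at distance $\delta$ from a potential game. Aydın, Arefizadeh and Eksin extended that analysis to DFP on time-varying networks [4]–[6]. For finitely many well-separated equilibria and small $\delta$, Theorem 1 of [6] places the limiting frequencies within distance

$$q(N\delta+\epsilon)+\frac{4NL\,q(N\delta)}{\epsilon}\tag{1}$$

of one NE, for all small $\epsilon>0$. Here $N$ is the number of agents, $L$ is a Lipschitz constant of the potential, and $q(\alpha)$ is the largest distance from an $\alpha$-equilibrium to the NE set. This is also the radius in [3], and we know of no better published bound. When $q(\alpha)$ has order $\alpha^\theta$, the best choice of $\epsilon$ gives order $\delta^{\theta^2/(1+\theta)}$.

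The argument behind (1) allows the potential to fall at a rate of order $\delta$ everywhere. We correct the potential so that this rate is proportional to $\delta$ times the distance to the nearest NE. The relevant scale then becomes the largest $r$ with $r\le q(A\delta r)$, for a constant $A$. For games with finitely many equilibria and vanishing estimation errors, Theorem 1 replaces (1) by $q(\epsilon)+C\delta r/\epsilon$. It bounds the time-averaged distance by $O(r)$, and the limiting distance by $O(r/\mu)$ when the equilibria are quasi-strict with margin $\mu$. Neither small $\delta$ nor separated equilibria are needed for these bounds. For families of games with $q(\alpha)\le\kappa\alpha^\theta$ and fixed $\kappa$, the exponents of $\delta$ are as follows.

| Bound | $0<\theta<1$ | $\theta=1/3$ |
|---|---|---|
| Limiting distance, [3], [6] | $\theta^2/(1+\theta)$ | $1/12$ |
| Limiting distance, this paper | $\theta/(1-\theta^2)$ | $3/8$ |
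| Limiting distance with fixed margin, this paper | $\theta/(1-\theta)$ | $1/2$ |
| Time-averaged distance, this paper | $\theta/(1-\theta)$ | $1/2$ |

Theorem 2 shows that the last two rows are optimal when $1/\theta$ is an odd integer, even under the assumptions of [6].

Several ideas come from earlier work. The comparison of an excursion's length with its gain in potential is from [3], [6]. Swenson, Murray and Kar [7] used the fact that, near a regular interior NE of an exact potential game, the potential rises at a rate linear in the distance. Controlling a limit set through critical values is standard in stochastic approximation [8]. Quantitative versions for biased gradient methods appear in [9], [10], and the convex bound in [10] has a similar self-improving exponent. Our Lemma 2 adapts the Sard-type estimates of [11], [12] to regret on a product of simplices.

## II. Near-Potential Games

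A game $\Gamma$ has agents $\mathcal N=\{1,\dots,N\}$, an action set $\mathcal A$ of size $K$, and utilities $u_i:\mathcal A^N\to\mathbb R$, where $N,K\ge2$. Mixed profiles form the set $X=(\Delta\mathcal A)^N\subset\mathbb R^n$, with $n=NK$. We identify actions with unit vectors and extend functions on $\mathcal A^N$ multilinearly. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, so $X$ has diameter $2N$.

**Definition 1 (Potential Games [1])** *A game $\hat\Gamma$ with utilities $\hat u_i$ has potential $u$ if, for each $i$, the difference $\hat u_i-u$ does not depend on the action of agent $i$.*

**Definition 2 (Near-Potential Games [3])** *The game $\Gamma$ is within maximum pairwise difference (MPD) $\delta$ of a game $\hat\Gamma$ with potential $u$ if*

$$|(u_i-u)(a_i',a_{-i})-(u_i-u)(a_i,a_{-i})|\le\delta\tag{2}$$

*for all $i,a_i,a_i',a_{-i}$. We then call $\Gamma$ a $\delta$-near-potential game.*

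## III. Decentralized Fictitious Play

Let $a_t$ be the action profile at time $t$. The empirical frequencies satisfy $f_1=a_1$ and

$$f_{t+1}=f_t+\frac{a_{t+1}-f_t}{t+1}.\tag{3}$$

Agent $i$ knows $f_{i,t}$ and holds an estimate $\upsilon^i_{j,t}\in\Delta\mathcal A$ of $f_{j,t}$ for each $j\ne i$.

**Algorithm 1 (DFP for agent $i$ [4], [6])** At time $t+1$:

1. Play any $a_{i,t+1}\in\arg\max_{a\in\mathcal A}u_i(a,\upsilon^i_{-i,t})$, and update $f_{i,t+1}$ by (3).
2. For each $j\ne i$, set $\upsilon^i_{j,t+1}$ to a weighted average of the values held for $j$ by agent $i$ and its current neighbors. The value held by $j$ itself is its true frequency.

Standard FP is the case of exact estimates.

## IV. Convergence of DFP in Near-Potential Games

### A. Preliminaries

For a coordinate $k=(i,a)$, define the payoff gap and the total regret by

$$g_k(x)=\max_{b\in\mathcal A}u_i(b,x_{-i})-u_i(a,x_{-i}),\qquad R(x)=\sum_kx_kg_k(x).$$

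**Definition 3 (Approximate Nash Equilibrium)** *The set $\Sigma_\alpha$ consists of the profiles at which no agent gains more than $\alpha$ by deviating.*

Thus $\Sigma_0$ is the NE set, and $x\in\Sigma_{R(x)}$ for every $x$. Let $\omega(x)$ be the vector with entries $u_i(a,x_{-i})$. Let $\mathcal T$ be the space of vectors whose entries sum to zero for each agent, and put $\|\xi\|_*=\max\{\langle\xi,v\rangle:v\in\mathcal T,\ \|v\|\le1\}$. Then

$$\langle\omega(x),v\rangle=-\langle g(x),v\rangle\qquad(v\in\mathcal T).\tag{4}$$

We measure distances to a nonempty finite set $S=\{\sigma^1,\dots,\sigma^M\}\subset X$. The lemmas hold for any such set. Elsewhere $S=\Sigma_0$, except in Corollary 2. Put

$$D(x)=\min_m\|x-\sigma^m\|,\qquad q(\alpha)=\max_{x\in\Sigma_\alpha}D(x),$$

and let $d^*$ be the least distance between two points of $S$, with $d^*=\infty$ if $M=1$. The limiting and time-averaged distances are

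$$\rho=\limsup_{t\to\infty}D(f_t),\qquad\bar\rho=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TD(f_t).$$

**Definition 4 (Fixed-Point Radius)** *Given a constant $A>0$, let*

$$r=\sup\{s\ge0:s\le q(A\delta s)\},\qquad Z=\{x\in X:R(x)\le A\delta D(x)\}.$$

Since $q$ is nondecreasing and $D(x)\le q(R(x))$, we have

$$r\le q(A\delta r)\le2N,\qquad D\le r\ \text{ on }Z.\tag{5}$$

**Definition 5 (Margin)** *Let $U$ be the largest change in an agent's utility caused by a change of its own action. The margin of a game with finitely many NE is*

$$\mu=\min_{\sigma\in\Sigma_0}\min_k\max\{\sigma_k,\ g_k(\sigma)/U\}\in[0,1].$$

The margin is positive exactly when every NE is quasi-strict, meaning that it gives positive probability to every pure best response. No nonsingularity condition is involved.

### B. Convergence Analysis

**Assumption 1** *For all $i\ne j$, $\|\upsilon^i_{j,t}-f_{j,t}\|\to0$.*

This follows from the network conditions of [6]. These require a connected graph of recurring links, bounded times between uses of each such link, and stochastic weights bounded below on active links. With correct initial estimates, the error is then $O(\log t/t)$ [6, Lemma 1], [13].

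**Assumption 2** *The game $\Gamma$ has finitely many Nash equilibria.*

We first correct the potential so that its gradient matches the true incentives on $S$. Let $\chi(z)=\max\{0,1-n\|z\|_2^2\}^3$. This function is $C^2$, and it vanishes with its gradient when $\|z\|\ge1$.

**Lemma 1 (Corrected Potential)** *There is a constant $B=B(N,K,M)$, nondecreasing in $M$ and equal to $1/2$ for $M=1$, such that every $\delta$-near-potential game admits a function*

$$\Psi(x)=u(x)+\langle\xi_1,x-\sigma^1\rangle+\sum_{m=2}^M\chi\Big(\frac{x-\sigma^m}{s_m}\Big)\langle\xi_m,x-\sigma^m\rangle,\tag{6}$$

*with $\xi_m\in\mathbb R^n$ and $s_m>0$, that satisfies, for all $x\in X$,*

$$\|\omega(x)-\nabla\Psi(x)\|_*\le B\delta D(x).\tag{7}$$

*Proof:* For $v\in\mathcal T$, (2) gives $|(u_i-u)(v_i,a_{-i})|\le\delta\|v_i\|/2$. The product distributions defined by $x_{-i}$ and $y_{-i}$ are at $\ell_1$ distance at most $\|x-y\|$. Summing over $i$ shows that $\omega-\nabla u$ is $(\delta/2)$-Lipschitz on $X$, from $\|\cdot\|$ to $\|\cdot\|_*$.

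Let $\Psi_m$ be (6) truncated after the term containing $\xi_m$, and let $e_m=\omega-\nabla\Psi_m$. We arrange inductively that $e_m$ vanishes at $\sigma^1,\dots,\sigma^m$ and is $B_m\delta$-Lipschitz. For $m=1$, take $\xi_1=(\omega-\nabla u)(\sigma^1)$ and $B_1=1/2$.

For $m\ge2$, take $s_m=\min_{l<m}\|\sigma^m-\sigma^l\|$ and $\xi_m=e_{m-1}(\sigma^m)$. Then $\|\xi_m\|_*\le B_{m-1}\delta s_m$. The gradient of the new term equals $\xi_m$ at $\sigma^m$ and zero at the earlier points. By scaling, its Lipschitz constant on $X$ is at most $c_0\|\xi_m\|_*/s_m$, where $c_0$ depends only on $n$. Hence $B_m=(1+c_0)B_{m-1}$ works. Comparing $x$ with its nearest point of $S$ gives (7). ∎

The constant $B$ does not depend on $d^*$, which is why we need no separation of the equilibria. Next we show that $\Psi$ takes few values on $Z$. For $\nu\in[0,1]$, let $Z_\nu$ consist of the points of $Z$ whose nonzero coordinates are all at least $\nu$. We write $|\cdot|$ for Lebesgue measure on $\mathbb R$.

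**Lemma 2 (Values on $Z$)** *There is a constant $C_1=C_1(N,K,M,A,B)$ such that every function of the form (6) satisfying (7) on $X$ obeys*

$$|\Psi(Z)|\le C_1\delta r,\qquad|\Psi(Z_\nu)|\le C_1\delta r^2/\nu\quad(0<\nu\le1).$$

The proof is in the Appendix. The following lemma converts such estimates into distance bounds. Let $\Omega$ be the set of limit points of $\{f_t\}$.

**Lemma 3 (Excursions)** *Suppose Assumption 1 holds, and let $\Psi$ be a $C^1$ function satisfying (7) on $\Omega$. Take $A=4NB$ and $E=|\Psi(Z\cap\Omega)|$. Then*

$$A\delta(\bar\rho-2r)\le2E,\tag{8}$$

$$\rho\le\max\{r,q(\epsilon)\}+4NE/\epsilon\quad\text{for all }\epsilon>0,\tag{9}$$

$$A\delta\rho^2\le16NE\quad\text{if }\rho>2r.\tag{10}$$

*Proof:* Put $H=R-A\delta D/2$. By Assumption 1, the actions played at time $t+1$ have gaps $o(1)$ at $f_t$. Thus (4) gives $\langle\omega(f_t),a_{t+1}-f_t\rangle=R(f_t)-o(1)$. Since $f_t$ approaches $\Omega$, (7) holds at $f_t$ up to $o(1)$. A first-order expansion along (3) yields

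$$(t+1)\big(\Psi(f_{t+1})-\Psi(f_t)\big)\ge H(f_t)-o(1).\tag{11}$$

Take any $y$ strictly between the lower and upper limits of $\Psi(f_t)$. There are infinitely many $t$ with $\Psi(f_t)\ge y>\Psi(f_{t+1})$. A limit point $x$ of these $f_t$ has $\Psi(x)=y$, and $H(x)\le0$ by (11). Hence $x\in Z\cap\Omega$, and therefore

$$\limsup_t\Psi(f_t)-\liminf_t\Psi(f_t)\le E.\tag{12}$$

The sum of the left side of (11) over $t\le T$ equals $(T+1)\Psi(f_{T+1})-\Psi(f_1)-\sum_{t\le T}\Psi(f_t)$. By (12), this is at most $TE+o(T)$. By (5), $A\delta D\le R+A\delta r$ on $X$, so $H\ge A\delta(D/2-r)$. This proves (8).

Now suppose that $0\le s<\rho$ and that $H\ge h>0$ on $\{D>s\}$. We claim that

$$(\rho-s)h\le2NE.\tag{13}$$

We have $D(f_t)\le s$ infinitely often, since otherwise (11) would make $\Psi(f_t)$ unbounded. Fix $\rho'\in(s,\rho)$. There are then arbitrarily late intervals $[t_1,t_2]$ on which $D(f_t)>s$, with $D(f_{t_1-1})\le s$ and $D(f_{t_2})\ge\rho'$. By (3),

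$$\sum_{t=t_1}^{t_2-1}\frac1{t+1}\ge\frac{\rho'-s}{2N}-\frac1{t_1}.$$

By (11), $\Psi$ gains at least $h-o(1)$ times this sum over the interval. By (12), it gains at most $E+o(1)$. Letting $t_1\to\infty$ and then $\rho'\to\rho$ proves (13).

Outside $Z$ we have $H>R/2>A\delta D/2$. For (9), apply (13) with $s=\max\{r,q(\epsilon)\}$ and $h=\epsilon/2$, the case $\rho\le s$ being trivial. For (10) with $\delta>0$, use $s=\rho/2$ and $h=A\delta\rho/4$. ∎

We can now state the main result.

**Theorem 1** *There are constants $A,C>0$, depending only on $N$ and $K$, with the following property. Let $\Gamma$ be a $\delta$-near-potential game for any $\delta\ge0$, and suppose Assumptions 1–2 hold. Then every run of Algorithm 1 satisfies*

*(i) $\bar\rho\le Cr$;*

*(ii) $\rho\le q(\epsilon)+C\delta r/\epsilon$ for every $\epsilon>0$;*

*(iii) $\rho(\rho+\mu)\le Cr$. In particular, $\rho\le Cr/\mu$ if all NE are quasi-strict.*

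*If $2\rho<d^*$, there is a single NE $\sigma^*$ with $\limsup_t\|f_t-\sigma^*\|=\rho$.*

*Proof:* The NE sets of games of a given size form a semialgebraic family. By fact (F2) in the Appendix, the finite ones have at most $M_0(N,K)$ points. Take $B=B(N,K,M_0)$, $A=4NB$, and $\Psi$ from Lemma 1. Choose $C_1$ so that Lemma 2 holds for all $M\le M_0$. Then $E\le C_1\delta r$.

If $r\le q(\epsilon)$, (ii) follows from (9). Otherwise (5) forces $\epsilon<A\delta r$. Then (ii) holds for $C\ge2NA$, because $\rho\le2N$.

If $\delta=0$, (ii) gives $\rho=0$, since $q(\epsilon)\to0$ as $\epsilon\to0$ by compactness. We may therefore assume $\delta>0$. Then (8) gives (i).

For (iii), we may assume $\rho>2r$, since $\rho+\mu\le2N+1$. If $\rho>\mu/3$, then (10) gives

$$\rho(\rho+\mu)\le4\rho^2\le64NC_1r/A.$$

Suppose instead that $\rho\le\mu/3$, and fix a coordinate $k$. At each NE $\sigma$, either $\sigma_k\ge\mu$, or $\sigma_k=0$ and $g_k(\sigma)\ge\mu U$. The function $g_k$ is $U$-Lipschitz. Hence each $x\in\Omega$ satisfies one of

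$$\text{(a) }x_k\ge2\mu/3,\qquad\text{(b) }x_k\le\mu/3\ \text{ and }\ g_k(x)\ge2\mu U/3.$$

The steps of $f_t$ tend to zero, so the limit values of its $k$th coordinate form an interval. The same alternative therefore holds throughout $\Omega$. Under (b), Assumption 1 implies that the corresponding action is played only finitely often, so $x_k=0$ on $\Omega$.

It follows that $Z\cap\Omega\subset Z_{2\mu/3}$. The second estimate of Lemma 2 and (10) give $\rho^2\mu\le24NC_1r^2/A$. Since $\mu\le1$,

$$\rho(\rho+\mu)\le2\rho\mu\le2(24NC_1/A)^{1/2}\,r.$$

Finally, suppose $\rho<\rho'<d^*/2$. Eventually $f_t$ lies in the union of the balls of radius $\rho'$ around the equilibria. These balls are a positive distance apart and the steps vanish, so $f_t$ eventually remains in one of them. ∎

In (ii), the product $\delta r$ replaces the product $Lq(N\delta)$ in (1). By (5), $r\le q(N\delta)$ whenever $r\le N/A$. The separation assumption of [6] provides $\bar\alpha>0$ with $q(\bar\alpha)<d^*/4$. Taking $\epsilon=\bar\alpha$ then selects a single NE as soon as $C\delta r\le\bar\alpha d^*/4$.

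**Corollary 1** *Suppose Assumptions 1–2 hold, $\delta>0$, and $q(\alpha)\le\kappa\alpha^\theta$ for all $\alpha\ge0$. Put $\beta=\kappa\delta^\theta$. If $0<\theta<1$, then for a constant $C'=C'(N,K,\theta)$,*

$$\bar\rho\le C'\beta^{1/(1-\theta)},\qquad\mu\rho\le C'\beta^{1/(1-\theta)},\qquad\rho\le C'\beta^{1/(1-\theta^2)}.$$

*If $\theta=1$ and $A\kappa\delta<1$, then $f_t$ converges to a NE.*

*Proof:* By (5), $r\le A^\theta\beta r^\theta$. For $\theta=1$ and $A\beta<1$, this forces $r=0$, and so $\rho=0$. For $\theta<1$, it gives $r\le(A^\theta\beta)^{1/(1-\theta)}$. Apply (i), (iii), and (ii) with $\epsilon=\delta\beta^{\theta/(1-\theta^2)}$. ∎

We can also place the finiteness assumption on the potential game alone.

**Corollary 2** *Let $\hat\Gamma$ be a potential game with finitely many NE, and let $\hat q$ be its function $q$. For all sufficiently small $\delta>0$ and every $\Gamma$ within MPD $\delta$ of $\hat\Gamma$, each run satisfying Assumption 1 has*

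$$\limsup_t\|f_t-\hat\sigma\|\le(1+C)\,\hat q(2\delta)$$

*for a single NE $\hat\sigma$ of $\hat\Gamma$.*

*Proof:* The proof of (ii) applies to any $S$ with at most $M_0$ points. Take the NE set of $\hat\Gamma$, for which $q(\alpha)\le\hat q(\alpha+\delta)$. By (5), $r\le\hat q((2NA+1)\delta)\le1/A$ for small $\delta$. Using (5) again gives $r\le\hat q(2\delta)$. Now apply (ii) with $\epsilon=\delta$. The resulting radius is below $d^*/2$ for small $\delta$. ∎

The constants $A$ and $C$ are not explicit. Once play is confined near one NE, as in [5], [6], a weaker bound holds with explicit constants.

**Proposition 1** *Suppose Assumptions 1–2 hold, $u$ is $L$-Lipschitz on $X$, and one NE $\sigma^*$ is a nearest NE to every point of $\Omega$. Let $r_0$ be the fixed-point radius for $A=2N$. Then for every $\epsilon>0$,*

$$\rho\le\max\{r_0,q(\epsilon)\}+\frac{4N(3N\delta+Lr_0)\,r_0}{\epsilon}.$$

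*The right side is at most (1) whenever $r_0\le1/2$ and $\delta\le L/(6N)$.*

*Proof:* Take $\Psi$ from Lemma 1 for the single point $\sigma^*$. It satisfies (7) on $\Omega$ with $B=1/2$. The first computation in the proof of Lemma 1, applied to $u$, shows that $\nabla\Psi$ is $L$-Lipschitz. For $x\in Z\cap\Omega$, (4), (5) and (7) give

$$\langle\nabla\Psi(\sigma^*),x-\sigma^*\rangle\le0,\qquad\langle\nabla\Psi(x),\sigma^*-x\rangle\le R(x)+\delta r_0^2/2\le3N\delta r_0.$$

Expanding at each of the two points, we obtain

$$-3N\delta r_0-Lr_0^2/2\le\Psi(x)-\Psi(\sigma^*)\le Lr_0^2/2.$$

Thus $E\le(3N\delta+Lr_0)r_0$, and (9) applies. Under the last two conditions, $r_0\le q(N\delta)$ and $3N\delta+Lr_0\le L$. ∎

## V. Examples Attaining the Bounds

**Theorem 2** *For every odd $p\ge3$, there are a two-action potential game $\hat\Gamma$ and constants $c,\kappa,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0)$, there is a game $\Gamma_\delta$ within MPD $\delta$ of $\hat\Gamma$ such that:*

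*(a) $\Gamma_\delta$ has finitely many NE, $d^*\ge c$, $\mu\ge c$, and $q(\alpha)\le\kappa\alpha^{1/p}$ for all $\alpha\ge0$;*

*(b) FP, and DFP on the complete graph with suitable fixed positive weights, each have a run with*

$$\liminf_tD(f_t)\ge c\,\delta^{1/(p-1)}.$$

By (a), these games meet the separation assumption of [6] for small $\delta$, and $r=O(\delta^{1/(p-1)})$. By (b) and Theorem 1, $r$, $\bar\rho$ and $\rho$ all have order exactly $\delta^{1/(p-1)}$. This is $\delta^{\theta/(1-\theta)}$ for $\theta=1/p$.

The construction is modeled on a Hopf bifurcation. Small periodic orbits of continuous-time FP in another family of games appear in [14]. The genericity step follows the approach of Harsanyi [15].

*Proof:* Below, $c$ denotes positive constants independent of $\delta$, which may change from line to line.

*Step 1: The potential.* Fix a prime $m\ge\max\{13,p+1\}$. There are $N=2m$ agents in two groups, each indexed by $\mathbb Z_m$. We write $j+l$ for a shift within the group of $j$, and $j'$ for the agent with the same index in the other group.

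Actions are $\pm1$. We describe a mixed profile by its means $x\in[-1,1]^N$, which preserves $\ell_1$ distances. With $F_j=\partial u_j/\partial x_j$, the total regret is

$$R(x)=\sum_j\big(|F_j(x)|-x_jF_j(x)\big).\tag{14}$$

Let $V$ be the plane of vectors that are constant on each group. We identify $z\in V$ with its two values $(z_1,z_2)$.

Let $\mathcal P$ be the span of the polynomials $(x_i-x_j)(x_k-x_l)(x_s-b)$. Here $b\in\mathbb R$, the five agents are distinct, and each of the pairs $\{i,j\}$ and $\{k,l\}$ lies within a group. This is a finite-dimensional space of multilinear polynomials whose gradients vanish on $V$. For a small fixed $\lambda>0$ and $\psi\in\mathcal P$ with coefficients smaller than $\lambda$ in absolute value, let all agents in $\hat\Gamma$ have the utility

$$u(x)=\sum_jx_j(x_{j+2}-x_{j+3})-\frac{\lambda}{p+1}\sum_jx_jx_{j+1}\cdots x_{j+p}+\psi(x).$$

The first sum has gradient $Qx$, where $(Qx)_j=x_{j+2}+x_{j-2}-x_{j+3}-x_{j-3}$. On each group, the eigenvalues of $Q$ are $4\sin(5\pi l/m)\sin(\pi l/m)$ for $0\le l<m$. Hence $\ker Q=V$. For small $\lambda$, the symmetric matrix $Q'=\nabla^2u(0)=Q+\nabla^2\psi(0)$ also has kernel $V$. On $V$, the gradient of $u$ lies in $V$ and equals $-\lambda(z_1^p,z_2^p)$.

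*Step 2: Equilibria of $\hat\Gamma$.* Let $Y$ be the closed set of profiles $x=z+w$ with $z\in V$ and $w$ having at most two nonzero entries. We claim that $0$ is the only NE in $Y$. For $w=0$, this follows from the formula for the gradient.

For $w\ne0$, choose $i$ with $|w_i|$ maximal, say in the first group. The other nonzero entry affects $w_j$ or $(Qw)_j$ only if $j$ is in its group, at an offset in $\{0,\pm2,\pm3\}$ from it. Modulo $m\ge13$, the only two such offsets differing by $4$ are $\pm2$, and the only two differing by $6$ are $\pm3$. So some $j\in\{i\pm2\}$ has $w_j=0$ and $(Qw)_j=w_i$. Likewise, some $j\in\{i\pm3\}$ has $w_j=0$ and $(Qw)_j=-w_i$. These two agents have $x_j=z_1$ and

$$\partial_ju(x)=-\lambda z_1^p\pm w_i+O(\lambda|w_i|).$$

Take $\lambda$ small. If $z_1\ge0$, one of them has a negative derivative although $x_j\ne-1$. If $z_1\le0$, one has a positive derivative although $x_j\ne1$. This proves the claim.

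At a profile $x\notin Y$, there are three disjoint within-group pairs with unequal coordinates. To see this, take a maximal collection of such disjoint pairs, and suppose it has at most two. The unpaired agents in each group then share a value, and there are at least nine of them. Since $x\notin Y$, at least three agents differ from their group's value. Pairing these with unpaired agents gives three pairs.

Any agent $s$ avoids two of the three pairs. The corresponding generator of $\mathcal P$ with $b=x_s$ has gradient at $x$ equal to a nonzero multiple of the $s$th unit vector. Thus $\psi\mapsto\nabla\psi(x)$ maps $\mathcal P$ onto $\mathbb R^N$.

We now use parametric transversality [16]: if zero is a regular value of a smooth map of $(x,\psi)$, then for almost every $\psi$ it is a regular value of the map of $x$ alone. Consider an open face of the cube with free coordinates $I$, and remove $Y$ from it. Apply the theorem to $(\partial_ju)_{j\in I}$, and to $(\partial_ju)_{j\in I\cup\{k\}}$ for each $k\notin I$. The latter maps then have no zeros, by dimension. There are finitely many faces, so we can fix $\psi$ such that every nonzero NE is quasi-strict and has a nonsingular Hessian in its free coordinates.

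*Step 3: The perturbed game.* Let $\tau=\delta/(6\lambda)$ and

$$u_j(x)=u(x)+\lambda\tau x_j(x_{j+1}\pm2x_{j'}),$$

with the plus sign in the first group and the minus sign in the second. The MPD is at most $6\lambda\tau=\delta$. On $V$, the vector $F$ lies in $V$ and equals $\lambda G$, where

$$G(z)=\big(\tau(z_1+2z_2)-z_1^p,\ \ \tau(z_2-2z_1)-z_2^p\big).$$

We claim that

$$\|G(z)\|\ge c(\tau\|z\|+\|z\|^p).\tag{15}$$

This is clear for $\tau=0$. Otherwise, rescaling $z$ by $\tau^{1/(p-1)}$ reduces it to $\tau=1$. There it holds for small and for large $z$, so it suffices to exclude nonzero roots. At a root, $z_1^{p+1}+z_2^{p+1}=z_1^2+z_2^2$, which gives $\|z\|_\infty^{p-1}\le2$. Then

$$0=z_2G_1-z_1G_2=2(z_1^2+z_2^2)-z_1z_2(z_1^{p-1}-z_2^{p-1})\ge z_1^2+z_2^2,$$

so $z=0$.

Near the origin, write $x=z+w$ with $z\in V$ and $w\perp V$. Then

$$F(x)=\lambda G(z)+Q'w+O\big((\tau+\|x\|)\|w\|\big).$$

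The first two terms are orthogonal, and $\|Q'w\|\ge c\|w\|$. By (14) and (15), $R(x)\ge c\|x\|^p$ on a fixed neighborhood of $0$, for all small $\tau\ge0$. The origin is a completely mixed NE, and it is the only NE in this neighborhood.

Let $\sigma\ne0$ be a NE of $\hat\Gamma$ with free coordinates $I$. At $\tau=0$, the map

$$x\mapsto\big((F_j(x))_{j\in I},\ (x_k-\sigma_k)_{k\notin I}\big)$$

has an invertible derivative at $\sigma$. For small $\tau$, it is therefore uniformly bi-Lipschitz on a fixed neighborhood of $\sigma$, with a unique zero $\sigma_\delta$ that tends to $\sigma$ as $\delta\to0$. By quasi-strictness and (14), $\sigma_\delta$ is a NE, and $R$ is at least a constant times the norm of this map at nearby profiles. Hence $R(x)\ge c\|x-\sigma_\delta\|$ there.

Taking $\tau=0$ shows that all NE of $\hat\Gamma$ are isolated, so there are finitely many. Outside the neighborhoods above, $R\ge c$ for small $\tau$, by compactness. Thus $R\ge cD^p$ everywhere. Since $R\le N\alpha$ on $\Sigma_\alpha$, we obtain $q(\alpha)\le\kappa\alpha^{1/p}$. The equilibria converge to distinct quasi-strict equilibria of $\hat\Gamma$, so $d^*$ and $\mu$ are bounded below. This proves (a). The nonzero equilibria also stay at distance at least $c$ from the profiles in $V$.

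*Step 4: The run.* To estimate agent $j$, every other agent gives weight $1-\zeta$ to the value held by $j$ and divides weight $\zeta$ equally among the remaining values. Take $\zeta=1/100$ for DFP and $\zeta=0$ for FP. All agents first play $+1$, start with correct estimates, and break ties toward $+1$.

By induction, all estimates of a given agent coincide, and both $f_t$ and the vector $z_t$ of estimates remain in $V$. They satisfy

$$z_t=(1-\zeta)f_t+\zeta z_{t-1},\qquad a_{t+1}=\operatorname{sign}G(z_t).$$

The error $e_t=f_t-z_t$ obeys $e_t=\zeta(e_{t-1}+f_t-f_{t-1})$. Hence $\limsup_tt\|e_t\|_\infty\le2/99$, and by (3),

$$\|(t+1)(z_{t+1}-z_t)-a_{t+1}\|_\infty\le\|z_t\|_\infty+4/99+o(1).\tag{16}$$

From here on we work in $\mathbb R^2$. Let $b=(\tau/(2p))^{1/(p-1)}$ and $\mathcal B=[-b,b]^2$, with $\delta$ small enough that $b\le1/50$. On $\mathcal B$, the Jacobian $G'$ has diagonal entries in $[\tau/2,\tau]$ and off-diagonal entries $2\tau$ and $-2\tau$. Thus $a^\top G'a\ge\tau$ for $a\in\{\pm1\}^2$, and the absolute values of the entries of $G'$ sum to at most $6\tau$.

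For large $t$ with $z_t,z_{t+1}\in\mathcal B$, the right side of (16) is below $1/12$. Therefore

$$\|G(z_{t+1})\|\ge\langle a_{t+1},G(z_{t+1})\rangle\ge\|G(z_t)\|+\frac{\tau}{2(t+1)}.$$

Consequently $z_t$ cannot remain in $\mathcal B$ forever. Every sufficiently late visit to $\mathcal B$ begins with $\|z_t\|_\infty\ge b/2$, where $\|G(z_t)\|\ge c\tau b$ by (15). The quantity $\|G(z_t)\|$ increases during the visit, while $\|G(z)\|\le6\tau\|z\|_\infty$ on $\mathcal B$. Hence $\|z_t\|_\infty\ge cb$ for all large $t$. Since $e_t\to0$ and the other equilibria stay away from $V$, (b) follows. ∎

## VI. Conclusion

For near-potential games with finitely many equilibria and vanishing estimation errors, the fixed-point radius $r$ bounds the time-averaged distance of DFP to equilibrium, up to a constant. With a fixed quasi-strictness margin, it also bounds the limiting distance. The games of Theorem 2, which have at least 26 agents, attain both orders.

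Two questions remain open here. Without quasi-strictness, we have not determined whether the exponent $\theta/(1-\theta^2)$ for the limiting distance can be raised. We also have no explicit estimates of the constants in Theorem 1.

## Appendix

A family of sets or maps is semialgebraic if it is semialgebraic jointly in the parameters and the variables. We use the following standard facts [17], [18].

- **(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F2)** The sets in a semialgebraic family have a uniformly bounded number of connected components.
- **(F3)** For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^n$, there is $J$ such that each domain is a union of finitely many points and at most $J$ open intervals. On each interval, every coordinate is $C^1$ and monotone.
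- **(F4)** A semialgebraic function on $[0,\infty)$ grows at most polynomially at infinity.

*Proof of Lemma 2:* Fix $N,K,M,A,B$. Regard the utilities, $u$, $\delta$, $\nu$, and all $\sigma^m,\xi_m,s_m$ as parameters. Then $\Psi$ and $Z_\nu$ form semialgebraic families, and $Z_0=Z$. By (F1), there is a semialgebraic family of maps $\gamma:\Psi(Z_\nu)\to Z_\nu$ with $\Psi(\gamma(y))=y$. Take $J$ from (F3).

Put $\eta=(A+B)\delta r$, and consider one of the intervals in (F3). If $\gamma_k(y)=0$, then $\gamma_k'(y)=0$, because $\gamma_k\ge0$. If $\gamma_k(y)>0$, then (5) gives $g_k(\gamma)\le R(\gamma)/\gamma_k\le A\delta r/\gamma_k$. Differentiating $\Psi(\gamma(y))=y$ and using (4), (7) and $\gamma_k\le1$, we get

$$1\le\sum_k\big(g_k(\gamma)+B\delta r\big)|\gamma_k'|\le\eta\sum_{k:\,\gamma_k>0}\frac{|\gamma_k'|}{\gamma_k}.\tag{17}$$

If $\eta=0$, there are no such intervals and both measures vanish. Assume $\eta>0$.

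*The case $\nu>0$.* Here (17) gives $1\le\eta\|\gamma'\|/\nu$. The image of the interval is connected and lies in a union of $M$ balls of radius $r$, so its diameter is at most $2Mr$. Since the coordinates are monotone, its $\ell_1$ length is also at most $2Mr$. The interval therefore has length at most $2Mr\eta/\nu$. Summing over at most $J$ intervals proves the second estimate.

*The case $\nu=0$.* Treat $\eta>0$ as a further free parameter. Let $I_k$ be the set of $y$ near which $\gamma_k$ is defined and $C^1$, and at which

$$0<\gamma_k(y)\le n\eta|\gamma_k'(y)|.$$

By (F1) and (F2), each $I_k$ has at most $J'$ components, with $J'$ independent of the parameters.

Suppose $I_k$ contains a closed interval of length $n\eta\ell$. On it, $(\log\gamma_k)'$ has constant sign and absolute value at least $1/(n\eta)$. So the ratio of the larger endpoint value of $\gamma_k$ to the smaller is at least $e^\ell$.

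If arbitrarily large $\ell$ occurred in the family, then every $\ell\ge0$ would occur. Let $W(\ell)$ be the infimum of the ratio over all parameters, coordinates and intervals with that value of $\ell$. By (F1), $W$ would be a finite semialgebraic function with $W(\ell)\ge e^\ell$, contradicting (F4). Hence $\ell\le\ell_0$ throughout the family, and $|I_k|\le J'n\eta\ell_0$.

For $\eta=(A+B)\delta r$, (17) shows that the sets $I_k$ cover all but finitely many points of $\Psi(Z)$. Therefore $|\Psi(Z)|\le J'n^2\ell_0(A+B)\delta r$. ∎
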